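# Tree Gradient Coding under Bandwidth Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree Gradient Coding (TGC) attains the minimum computation load for straggler-resilient aggregation over a regular tree when every link may carry a full gradient. We study the minimum load when each layer has its own degree, straggler tolerance and bandwidth budget. Suppose that the surviving links of each layer can together carry one gradient. We give an explicit linear scheme whose load is within a factor 2 of optimal at every depth, and within $1+O(\log s/s)$ when every parent tolerates at least $s$ stragglers. The converse allows any data placement and nonlinear encoders (continuous ones, over the reals). The scheme is exactly optimal for an explicit family of budgets, which includes the setting of TGC, and for regular trees with equal budgets. Without the assumption on the links, the same guarantee holds up to a further factor 2 in bandwidth. On some $L$-layer trees, the load is smaller by a factor $\Omega(L)$ than that of any layer-by-layer composition of the communication-efficient codes of Ye and Abbe.**

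## I. Introduction

Distributed gradient descent is slowed both by straggling workers and by the traffic that gradients create. Gradient Coding (GC) [1] handles stragglers by replicating data. Reisizadeh, Prakash, Pedarsani and Avestimehr [2], [3] moved GC to a tree in which every worker computes and aggregates. For $L$ layers, $n$ children per parent and $s$ stragglers per parent, they showed that the minimum fraction of the data per worker is
$$r_{\mathsf{TGC}}=\frac{1}{\frac{n}{s+1}+\cdots+\left(\frac{n}{s+1}\right)^L}.\tag{1}$$
Their scheme sends a full-length vector over every link, as later work on tree codes also does (see the discussion in [4]). It therefore does not apply when some links are too slow for this.

Shorter messages are well understood in the master-worker topology. Ye and Abbe [5] found the tradeoff between load and message length for linear codes, and Jahani-Nezhad and Maddah-Ali [6] treated a prescribed placement. The closest work to ours is by Gholami, Jahani-Nezhad, Wan and Caire [4]. They study the communication cost of linear codes on two-layer trees, where the placement is prescribed and the relays hold no data. Zhang, Sun, Wan and Zhang [7] add security to that model. Tang, Li, Chen and Chen [8] bound the load of multi-layer trees in which only the leaves compute, with full-length messages. To our knowledge, no earlier result determines the minimum load under bandwidth constraints when, as in (1), all layers compute and the placement is free.

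We determine this load within a factor 2, and exactly in many cases, provided that each layer can carry one gradient. The difficulty is that data stored at different depths should be encoded differently. A deep batch should be spread thinly over many subtrees, a shallow batch should use few subtrees, and both must share the same links. Our scheme, Nested Tree Gradient Coding (NTGC), gives each depth its own encoding and superposes the encodings in one message. Its converse covers all placements, including those that store a data point at several depths.

Several ingredients come from earlier work. Reed–Solomon parity checks are standard in gradient coding [6], [9]. Our superposition is a transposed version of the staircase idea from communication-efficient secret sharing [10], [11], adapted to inputs of different lengths. A related use of message prefixes appears in adaptive gradient coding [12]. The converse begins with a cut-set argument of the kind used in [13].

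**Notation.** We write $[m]=\{1,\dots,m\}$. When vectors of different lengths are added or compared, the shorter one is padded with trailing zeros.

## II. Background

A data set $\mathcal D$ has $d$ points. In one iteration, each point $\mathbf x$ yields a partial gradient $\mathbf g_{\mathbf x}\in\mathbb F^p$, and the master needs $\mathbf g=\sum_{\mathbf x\in\mathcal D}\mathbf g_{\mathbf x}$. As usual in gradient coding, the partial gradients are treated as arbitrary vectors. For a batch $B\subseteq\mathcal D$, let $\mathbf g_B$ be the sum over $B$.

Consider one parent with $n$ children, of which $s$ may straggle. The code of [5] stores each batch at $s+m$ children and uses messages of length $p/m$. We call $m$ the *splitting factor*. GC is the case $m=1$.

Such codes can be composed along an $(n,L)$-regular tree, as is done for two layers in [4]. Choose a depth $\ell\le L$ and factors $m_1,\dots,m_\ell\in[n-s]$, and run the allocation of [2] on the top $\ell$ layers with factor $m_j$ in layer $j$. Messages from layer $l$ then have length $p/(m_1\cdots m_l)$, and the load is
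$$\Big(\sum_{l=1}^{\ell}\prod_{j=1}^{l}\frac{n}{s+m_j}\Big)^{-1}.\tag{2}$$
We call this a *single-profile code*, since all batches use the same sequence of factors.

## III. Motivating Example and Main Result

**Example 1.** Take the $(3,2)$-regular tree with $s=1$ and real gradients. Let layer 1 send $p$ symbols per link, and let the leaves send only $p/4$. A single-profile code must either leave the leaves idle, with load $2/3$, or use $m_1=m_2=2$, with load $1/2$. We obtain load $2/5$.

Split each gradient into halves $(\mathbf g',\mathbf g'')$. Node $i$ of layer 1 sends two half-length vectors $\mathbf u_i,\mathbf v_i$, chosen so that $\sum_i\mathbf u_i=\sum_i\mathbf v_i=0$. The master can thus restore a missing message. It outputs
$$\big(\mathbf u_3-\mathbf u_1,\;\ \mathbf u_1+\mathbf u_3+\mathbf v_3-\mathbf v_1\big).$$
The messages are sums of the following contributions. Each row, with the gradient of its own batch, decodes to $(\mathbf g',\mathbf g'')$.

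| Batch size | Stored at | $(\mathbf u_1,\mathbf u_2,\mathbf u_3)$ | $(\mathbf v_1,\mathbf v_2,\mathbf v_3)$ |
|---|---|---|---|
| $d/5$ | nodes 1, 2 | $(-1,1,0)\,\mathbf g'$ | $(-1,1,0)(\mathbf g''+\mathbf g')$ |
| $d/5$ | nodes 2, 3 | $(0,-1,1)\,\mathbf g'$ | $(0,-1,1)(\mathbf g''-\mathbf g')$ |
| $d/5$ | nodes 1, 3 | $(-\frac12,0,\frac12)\,\mathbf g'$ | $(-\frac12,0,\frac12)\,\mathbf g''$ |
| $2d/5$ | all leaves | $\big(\frac{\mathbf g''-\mathbf g'}2,-\mathbf g'',\frac{\mathbf g''+\mathbf g'}2\big)$ | $0$ |

The last batch contributes only $p/2$ symbols to each node of layer 1. Applying the last row's rule once more delivers them from any two of that node's leaves, at $p/4$ symbols per leaf. Every worker holds $2d/5$ points, which is optimal by Corollary 1(a) below.

**Definition 1.** In a *layered tree*, the master forms layer 0, and each node of layer $l-1$ has $n_l$ children, for $l\in[L]$. A *straggler pattern* removes at most $s_l<n_l$ children of each such node. Put
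$$q_l=n_l-s_l,\qquad N_l=n_1\cdots n_l,\qquad Q_l=q_1\cdots q_l,\qquad Q_0=1.$$

**Bandwidth-limited TGC problem.** Let $\mathbb F$ be $\mathbb R$ or a finite field with at least $\max_l n_l$ elements. Fix positive budgets $\mathbf c=(c_1,\dots,c_L)$. A scheme with load $r$ must satisfy the following.

- Each worker is assigned at most $rd$ data points in advance. The master holds none.
- Each non-straggling worker in layer $l$ sends at most $c_lp$ symbols to its parent. The message may be any function of its local partial gradients, the messages it receives, and the straggler pattern. Over $\mathbb R$, this function must be continuous for each pattern.
- The master recovers $\mathbf g$ for all partial gradients and all straggler patterns.

Let $r^*(\mathbf c)$ be the infimum of $r$ over all $d$, $p$ and schemes. We call $\mathbf c$ *admissible* if $c_lQ_l\ge1$ for every $l$. This says that the $Q_l$ links of layer $l$ that are guaranteed to reach the master can together carry one gradient.

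Our formula uses one sequence of splitting factors for each depth. These come from a greedy marginal allocation with prices
$$\gamma(s,m)=\frac{\ln\frac{s+m+1}{s+m}}{\ln\frac{m+1}{m}},\qquad m\ge1 .$$
The price is a chord slope of the convex function $u\mapsto\ln(s+e^u)$. It lies in $(0,1]$, is nondecreasing in $m$, and is nonincreasing in $s$.

**Definition 2 (Profiles).** Let $\mathbf c$ be admissible. Start with an empty list, and do the following in rounds $l=1,\dots,L$.

1. Append the entry $m_l=1$.
2. While $c_l\,m_1\cdots m_l<1$, add 1 to an entry $m_j<q_j$ of least price $\gamma(s_j,m_j)$. Break ties by smaller $m_j$, then by smaller $j$.

Admissibility ensures that each round ends. Let $(m^{(l)}_1,\dots,m^{(l)}_l)$ be the list after round $l$, and set
$$P^{(l)}_j=\prod_{i\le j}m_i^{(l)},\qquad \rho_l=\prod_{j\le l}\big(s_j+m^{(l)}_j\big),\qquad r_{\mathsf{NTGC}}(\mathbf c)=\Big(\sum_{l=1}^L\frac{N_l}{\rho_l}\Big)^{-1}.$$
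We call $\mathbf c$ *tight* if every round $l$ that increases an entry ends with $c_lP_l^{(l)}=1$.

**Theorem 1.** *Consider a layered tree with admissible budgets $\mathbf c$. Let $s=\min_l s_l$. Put $\Gamma=2$ if $s\le2$, and $\Gamma=s^{1/(s-1)}<2$ otherwise. Then*
$$\frac{r_{\mathsf{NTGC}}(\mathbf c)}{\Gamma}\ \le\ r^*(\mathbf c)\ \le\ r_{\mathsf{NTGC}}(\mathbf c).$$
*If $\mathbf c$ is tight, then $r^*(\mathbf c)=r_{\mathsf{NTGC}}(\mathbf c)$. The upper bound is attained by a linear scheme whenever $d$ and $p$ are multiples of integers that depend only on the tree, the $s_l$ and $\mathbf c$.*

**Corollary 1.** *Let $n_l=n$ and $s_l=s$ for all $l$.*

*(a) If $c_l=k_l^{-l}$ for integers $1\le k_1\le\cdots\le k_L\le n-s$, then*
$$r^*(\mathbf c)=\frac{1}{\frac{n}{s+k_1}+\big(\frac{n}{s+k_2}\big)^2+\cdots+\big(\frac{n}{s+k_L}\big)^L}.$$

*(b) If $c_l\ge c_1\ge 1/(n-s)$ for all $l$, then $r^*(\mathbf c)=\frac{s+\lceil1/c_1\rceil}{s+1}\,r_{\mathsf{TGC}}$.*

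For general positive budgets, let $\ell(\mathbf c)$ be the largest $\ell\le L$ such that $c_lQ_l\ge1$ for all $l\le\ell$. Define $r_{\mathsf{NTGC}}(\mathbf c)$ using only the top $\ell(\mathbf c)$ layers, with value $\infty$ if $\ell(\mathbf c)=0$.

**Theorem 2.** *For every layered tree and all positive budgets, $r_{\mathsf{NTGC}}(2\mathbf c)/\Gamma\le r^*(\mathbf c)\le r_{\mathsf{NTGC}}(\mathbf c)$.*

**Remark 1.** Taking all $k_l=1$ in Corollary 1(a) recovers (1), and taking $L=1$ recovers the tradeoff of [5]. The factor $\Gamma$ does not depend on the depth, the degrees or the budgets. For example, $\Gamma<1.05$ when $s\ge100$. We do not determine $r^*$ exactly for every budget that is not tight.

**Remark 2.** The proof also covers unequal loads. Let $\mathbf c$ be admissible, and let a worker in layer $l$ hold at most $r_ld$ points, with $r_l$ rational. Then $\sum_lN_lr_l/\rho_l\ge1$ is sufficient, and $\sum_lN_lr_l/\rho_l\ge1/\Gamma$ is necessary. For tight budgets the first condition is also necessary. The choice $r_l=0$ for $l<L$ describes relays that hold no data, as in [4], [8].

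## IV. Achievability and Converse

### A. Achievability

We first build the code used at one parent. It lets batches with different splitting factors share a decoder, provided that a larger factor never comes with a longer input.

Fix distinct $a_1,\dots,a_n\in\mathbb F$. With $0^0=1$, let
$$\mathcal C=\Big\{\mathbf w\in\mathbb F^n:\ \sum_i a_i^kw_i=0\ \text{ for }0\le k<s\Big\}.$$
Vandermonde matrices are invertible, so any $n-s$ coordinates determine a word of $\mathcal C$.

**Lemma 1 (Nested code).** *Let $1\le\mu_1\le\cdots\le\mu_T\le n-s$ and $Y_1\ge\cdots\ge Y_T\ge1$ be integers such that $X_t=\mu_tY_t$ is nonincreasing in $t$. There is a linear map $\Lambda$ from $n\times Y_1$ arrays to $\mathbb F^{X_1}$ with the following property. For every $t$ and every $A\subseteq[n]$ of size $s+\mu_t$, there is a linear encoder $\mathbf z\mapsto W$ on $\mathbb F^{X_t}$ such that*

- *all columns of $W$ lie in $\mathcal C$;*
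- *$W$ is zero outside the rows in $A$ and outside the first $Y_t$ columns;*
- *$\Lambda(W)=\mathbf z$.*

*Proof.* Let $R_t=[Y_t]\times[\mu_t]$. Call the pairs $(b,k)\in\bigcup_tR_t$ *cells*, and call $b$ the column of the cell. We label the cells so that, for every $t$:

(i) the cells of $R_t$ carry each label in $[X_t]$ exactly once;

(ii) a cell outside $R_t$ in a column $b\le Y_t$ has the same label as a cell of $R_t$ in a strictly later column.

Label $R_T$ bijectively by $[X_T]$. Then (ii) is vacuous for $T$.

Suppose that the columns up to $Y_{t+1}$ are labelled and that (i) and (ii) hold for $t+1$. The cells of $[Y_{t+1}]\times[\mu_t]\subseteq R_{t+1}$ carry distinct labels in $[X_{t+1}]\subseteq[X_t]$. The cells in columns $Y_{t+1}+1,\dots,Y_t$ are exactly the remaining cells of $R_t$. Give them the remaining labels of $[X_t]$. This proves (i).

For (ii), take a cell outside $R_t$ in a column at most $Y_t$. Its column is at most $Y_{t+1}$, so its label $e$ occurs on a unique cell of $R_{t+1}$. If that cell is in $R_t$, then it differs from the given cell and is in a later column, by (ii) for $t+1$. Otherwise $e$ is one of the remaining labels, and it was placed in a column beyond $Y_{t+1}$. This proves (ii).

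Put $S_k(\mathbf w)=\sum_ia_i^{s+k-1}w_i$. For an array with columns $\mathbf w_b$, define
$$\Lambda(W)_e=\sum_{(b,k)\text{ labelled }e}S_k(\mathbf w_b).$$
To encode $\mathbf z$, set the columns beyond $Y_t$ to zero and choose $\mathbf w_1,\dots,\mathbf w_{Y_t}$ in order. A word of $\mathcal C$ supported on $A$ is uniquely specified by arbitrary values of $S_1,\dots,S_{\mu_t}$, since the constraints form a square Vandermonde system.

Let $(b,k)\in R_t$ have label $e$. By (i) and (ii), all other cells with label $e$ in the first $Y_t$ columns precede column $b$. We can therefore choose $S_k(\mathbf w_b)$ to make $\Lambda(W)_e=z_e$. Labels above $X_t$ do not occur in the first $Y_t$ columns, so the other coordinates of $\Lambda(W)$ vanish. Every step is linear in $\mathbf z$. ∎

We now describe NTGC. Write $r=r_{\mathsf{NTGC}}(\mathbf c)$ and $P_0^{(l)}=1$. Assume that all $rd/\rho_l$ and all $p/P_j^{(l)}$ are integers. Name a node of layer $j$ by its path $(v_1,\dots,v_j)$, with $v_i\in\mathbb Z_{n_i}$.

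**Task Allocation:**

1. For each $l\in[L]$ and $(u_1,\dots,u_l)\in\prod_{j\le l}\mathbb Z_{n_j}$, form a batch of *depth* $l$ with $rd/\rho_l$ points. The sizes sum to $rd\sum_lN_l/\rho_l=d$, so the batches can be chosen to partition $\mathcal D$.
2. Give this batch the cyclic windows $A_j=\{u_j,\dots,u_j+s_j+m_j^{(l)}-1\}\subseteq\mathbb Z_{n_j}$, for $j\le l$.
3. Store it at the workers of layer $l$ in $A_1\times\cdots\times A_l$.

**Distributed Gradient Aggregation:** Each node of layer $j-1$ uses Lemma 1 with $(n,s)=(n_j,s_j)$. The index $t$ ranges over the depths $l=j,\dots,L$, with
$$\mu_l=m_j^{(l)},\qquad Y_l=p/P_j^{(l)},\qquad X_l=p/P_{j-1}^{(l)}.$$
Entries never decrease in Definition 2, so the hypotheses of the lemma hold.

For a batch $B$ of depth $l$, define vectors $\mathbf z_v(B)$ from the master down to layer $l$. At the master, take $\mathbf g_B$. For $v$ in layer $j-1<l$, encode $\mathbf z_v(B)$ using depth $l$ and window $A_j$. Assign row $i$ of the resulting array to child $i$ of $v$.

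In layer $j$, the vector $\mathbf z_v(B)$ is a fixed linear function of $\mathbf g_B$, supported on the first $p/P_j^{(l)}$ coordinates. It is zero unless $v\in A_1\times\cdots\times A_j$. The nodes act as follows.

1. A worker $v$ in layer $j$ computes the sum of $\mathbf z_v(B)$ over its stored batches.
2. If $j<L$, it waits for any $q_{j+1}$ children, restores the missing rows of their array using $\mathcal C$, applies $\Lambda$, and adds the result.
3. It sends the total to its parent. The master performs only step 2.

**Lemma 2 (Achievability).** *For admissible $\mathbf c$, NTGC meets the budgets, recovers $\mathbf g$ under every straggler pattern, and has load $r_{\mathsf{NTGC}}(\mathbf c)$.*

*Proof.* A worker in layer $l$ lies in $A_1\times\cdots\times A_l$ for exactly $\rho_l$ choices of $(u_1,\dots,u_l)$. It therefore stores $rd$ points.

For $v$ in layer $j$, let $M_v$ be the sum of $\mathbf z_v(B)$ over all batches of depth at least $j$. We show by induction from the leaves that $v$ computes $M_v$. Step 1 gives the terms of depth $j$. The array whose rows are the children's vectors $M_u$ is the sum of the encodings of $\mathbf z_v(B)$ over the deeper batches. Its columns lie in $\mathcal C$, so any $q_{j+1}$ rows determine it, and $\Lambda$ returns the remaining terms of $M_v$.

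At the master, $M_v=\mathbf g$. In layer $j\ge1$, the message has length $\max_{l\ge j}p/P_j^{(l)}=p/P_j^{(j)}\le c_jp$. ∎

### B. Converse

For a set $H$ of workers, define a *flow* $f$ from the leaves upward. For a node $v$ in layer $j<L$, let $\sigma(v)$ be the sum of the $q_{j+1}$ smallest flows among its children. Put $\sigma(v)=0$ at leaves. For a worker $v$ in layer $j$, set
$$f(v)=\begin{cases}c_j,& v\in H,\\ \min\{c_j,\sigma(v)\},& v\notin H.\end{cases}$$
At the master $o$, set $f(o)=\sigma(o)$.

**Lemma 3 (Cut-set bound).** *In any scheme, the set $H$ of workers storing a given data point satisfies $f(o)\ge1$.*

*Proof.* Set all other partial gradients to zero. At each node of layer $j-1$, let $s_j$ children of largest flow straggle.

For a surviving worker $v$ in layer $j$, put $K(v)=\{v\}$ if $f(v)=c_j$. Otherwise $v\notin H$, and we let $K(v)$ be the union of $K(u)$ over its surviving children $u$. Define $K(o)$ by the same union.

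By induction, the budgets of the workers in $K(v)$ sum to $f(v)$, and their messages determine the output of $v$. The master outputs the chosen partial gradient. Hence the messages of $K(o)$ define an injection $\mathbb F^p\to\mathbb F^k$ with $k\le f(o)p$. Over a finite field, counting gives $k\ge p$. Over $\mathbb R$ the injection is continuous, and invariance of domain gives $k\ge p$. ∎

The next lemma says that, for a concave cost, it is cheapest to split a flow evenly among some of the children.

**Lemma 4.** *Let $\varphi$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. Let $x_1\ge\cdots\ge x_n\ge0$ and $X=\sum_{i>s}x_i>0$. Then*
$$\sum_{i=1}^n\varphi(x_i)\ \ge\ \min_{m\in[n-s]}(s+m)\,\varphi(X/m).$$

*Proof.* Lower $x_1,\dots,x_s$ to $x_{s+1}$, which does not increase the left side. Put $x_{n+1}=0$ and $\omega_m=m(x_{s+m}-x_{s+m+1})/X$ for $m\in[n-s]$. These numbers are nonnegative and sum to 1. The vector $(x_i)$ is their convex combination of the vectors with $s+m$ leading entries $X/m$ and zeros elsewhere. Apply concavity in each coordinate. ∎

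We obtain suitable concave costs from the prices in Definition 2. From here until Lemma 6, $\mathbf c$ is admissible. Let $\tau_i$ be the price of the last increase in round $i$, or 0 if the round makes none. For $j\le l$, define
$$\theta^{(l)}_j=\max_{j\le i\le l}\tau_i,\qquad\theta_{l+1}^{(l)}=0,\qquad \Delta_l=\prod_{j=1}^l\big(c_jP_j^{(l)}\big)^{\theta_j^{(l)}-\theta_{j+1}^{(l)}}.$$
The exponents $\theta_j^{(l)}$ lie in $[0,1]$ and are nonincreasing in $j$.

**Lemma 5.** *(a) The integer $m_j^{(l)}$ minimizes $(s_j+m)\,m^{-\theta_j^{(l)}}$ over $m\in[q_j]$. (b) We have $\Delta_l\le\Gamma$, and $\Delta_l=1$ if $\mathbf c$ is tight.*

*Proof.* Fix $l$ and omit it as a superscript. Within a round, the least available price never decreases. This gives two facts:

- every increase in round $i$ has price at most $\tau_i$;
- from the end of round $i$ onward, every entry $m_j<q_j$ with $j\le i$ has price at least $\tau_i$.

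(a) Passing from $m$ to $m+1$ changes the logarithm of the objective by $(\gamma(s_j,m)-\theta_j)\ln\frac{m+1}m$. Up to round $l$, entry $j$ is increased only in rounds $j,\dots,l$. The first fact makes this change nonpositive for $m<m_j$. The second fact and the monotonicity of $\gamma$ make it nonnegative for $m_j\le m<q_j$.

(b) Only indices $j$ with $\theta_j>\theta_{j+1}$ contribute to $\Delta_l$. For such $j$ we have $\tau_j=\theta_j>0$, and all increases in rounds $j+1,\dots,l$ have price below $\tau_j$. By the second fact, they leave the first $j$ entries unchanged. Hence $P_j^{(l)}=P_j^{(j)}$. For tight budgets this gives $\Delta_l=1$.

In general, let the last increase in round $j$ take an entry from $\kappa_j$ to $\kappa_j+1$. Write $\delta_k=\ln(1+1/k)$, $\gamma_k=\gamma(s,k)$ and $\gamma_0=0$. The stopping rule gives $\ln(c_jP_j^{(j)})<\delta_{\kappa_j}$. Since $s\le s_i$ for all $i$, we also have $\theta_j\le\gamma_{\kappa_j}$.

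Consider the step function equal to $\delta_k$ on $(\gamma_{k-1},\gamma_k]$. As $\delta_k$ decreases in $k$, this function is at least $\delta_{\kappa_j}$ on $(\theta_{j+1},\theta_j]$. These intervals are disjoint, so integration gives
$$\ln\Delta_l\le\sum_{k\ge1}(\gamma_k-\gamma_{k-1})\delta_k\le\delta_1=\ln2 .$$

Now let $s>2$. We have $\gamma_k\delta_k\le1/(s+k)$. Since $k\delta_k$ is increasing, we also have $\delta_k-\delta_{k+1}\le\delta_k/(k+1)$. Summation by parts yields
$$\ln\Delta_l\le\sum_{k\ge1}\gamma_k(\delta_k-\delta_{k+1})\le\sum_{k\ge1}\frac1{(k+1)(k+s)}=\frac1{s-1}\sum_{i=2}^s\frac1i\le\frac{\ln s}{s-1}.\qquad∎$$

**Lemma 6 (Converse).** *Give each worker in layer $l$ the weight $\Delta_l/\rho_l$. Every set $H$ with $f(o)\ge1$ has total weight at least 1.*

*Proof.* For each $l$, define constants by $\beta_l^{(l)}=\Delta_l/\rho_l$ and, omitting superscripts $(l)$,
$$\beta_{j-1}=\beta_j\;c_j^{\theta_{j+1}-\theta_j}\,(s_j+m_j)\,m_j^{-\theta_j},\qquad j=l,\dots,1.\tag{3}$$
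Because $\prod_jm_j^{\theta_j}=\prod_jP_j^{\theta_j-\theta_{j+1}}$, we get $\beta_0^{(l)}=\beta_l^{(l)}\rho_l/\Delta_l=1$.

Let $w(v)$ be the weight of the members of $H$ in the subtree rooted at $v$. We claim that every $v$ in layer $j$ with $f(v)>0$ satisfies
$$w(v)\ \ge\ \min_{\max\{j,1\}\le l\le L}\ \beta_j^{(l)}\,f(v)^{\theta_{j+1}^{(l)}}.\tag{4}$$
If $v\in H$, the term $l=j$ equals the weight of $v$, so (4) holds. This covers all leaves of positive flow.

Now let $v\notin H$ be in layer $j-1$, with $f(v)>0$, and assume (4) in layer $j$. Set $\varphi(0)=0$ and
$$\varphi(x)=\min_{l\ge j}\ \beta_j^{(l)}\,c_j^{\theta^{(l)}_{j+1}-\theta^{(l)}_j}\,x^{\theta_j^{(l)}},\qquad x>0.$$
This function is concave and nondecreasing on $[0,\infty)$. Every child $u$ has $f(u)\le c_j$, and $\theta_{j+1}^{(l)}\le\theta_j^{(l)}$. Thus (4) implies $w(u)\ge\varphi(f(u))$, which also holds when $f(u)=0$. Lemma 4, followed by Lemma 5(a) and (3), gives
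$$w(v)\ \ge\ \min_{m\in[q_j]}(s_j+m)\,\varphi\big(\sigma(v)/m\big)\ =\ \min_{l\ge j}\ \beta_{j-1}^{(l)}\,\sigma(v)^{\theta_j^{(l)}}.$$
Since $\sigma(v)\ge f(v)$, this proves (4) for $v$. At the master, (4) gives $w(o)\ge1$. ∎

### C. Proofs of the main statements

*Proof of Theorem 1.* Lemma 2 gives the upper bound. Suppose that a scheme stores at most $r_ld$ points at each worker of layer $l$. Apply Lemmas 3 and 6 to each data point, and sum over the $d$ points. This gives
$$\sum_{l=1}^L\frac{\Delta_lN_l\,r_l}{\rho_l}\ge1.\tag{5}$$
Taking $r_l=r$ and using Lemma 5(b) proves the lower bound and the statement for tight budgets. ∎

Inequality (5) also gives the necessary conditions in Remark 2. For the sufficient condition, scale the $r_l$ down until $\sum_lN_lr_l/\rho_l=1$, and use batches of size $r_ld/\rho_l$ at depth $l$.

*Proof of Corollary 1.* On a regular tree, Definition 2 always increases a smallest entry.

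(a) By induction, round $l$ stops at $(k_l,\dots,k_l)$, whose product is exactly $1/c_l$. The budgets are thus tight, and $\rho_l=(s+k_l)^l$.

(b) Let $k=\lceil1/c_1\rceil$. The profiles are $(k,1,\dots,1)$, so $\rho_l=(s+k)(s+1)^{l-1}$ and $r_{\mathsf{NTGC}}$ has the stated value.

For the converse, use the weights $1/\rho_l$. A worker outside $H$ with positive flow has at least $s+1$ children with positive flow. By induction, every worker of layer $l$ with positive flow has subtree weight at least $1/\rho_l$. If $f(o)\ge1$, then at least $s+k$ workers of layer 1 have positive flow, so $H$ has weight at least 1. Lemma 3 and summation over the data points finish the proof. ∎

*Proof of Theorem 2.* For the upper bound, run NTGC on the top $\ell(\mathbf c)$ layers. For the lower bound, put $\ell=\ell(2\mathbf c)$. If $\ell=L$, apply Theorem 1 to $2\mathbf c$ and use $r^*(\mathbf c)\ge r^*(2\mathbf c)$.

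Otherwise $\varepsilon=c_{\ell+1}Q_{\ell+1}<1/2$. Let $H$ be the set of workers storing some data point. Let $f'$ be the flow of the part of $H$ in the top $\ell$ layers. For $v$ in layer $j\le\ell+1$,
$$f(v)\le f'(v)+\varepsilon/Q_j .$$
For $j=\ell+1$, this is the bound $f(v)\le c_{\ell+1}$. It passes from layer $j$ to layer $j-1$ because adding $x$ to every child's flow adds $q_jx$ to $\sigma$. Lemma 3 now gives $f'(o)>1/2$.

If $\ell=0$, this is impossible, so no scheme exists. If $\ell\ge1$, doubling the budgets doubles $f'$. Lemma 6 then applies to the top $\ell$ layers with the admissible budgets $2\mathbf c$. The proof of Lemma 5(b) used only $s\le s_i$, so the same $\Gamma$ is valid. Summing over the data points gives $r\ge r_{\mathsf{NTGC}}(2\mathbf c)/\Gamma$. ∎

## V. Comparison with Single-Profile Codes

The gain from nesting in Example 1 was a factor $5/4$. It can grow linearly with the depth.

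**Proposition 1.** *Let $s\ge\max\{9,2L\}$ be a multiple of 3, and let $n=2s$. There are tight budgets on the $(n,L)$-regular tree for which every single-profile code meeting the budgets has load at least $\frac L{72}\,r_{\mathsf{NTGC}}$.*

*Proof.* Let $E=(3/2)^L$. Let $k_l$ be the least positive integer such that $E_l=\big(\frac{2s}{s+k_l}\big)^l\le E$. Then $k_1\le\cdots\le k_L\le s/3$. Take $c_l=k_l^{-l}$, so that $1/r_{\mathsf{NTGC}}=\sum_lE_l$ by Corollary 1(a).

For $l\ge3L/4$, we have $\big(\frac{2s}{s+1}\big)^l\ge(9/5)^{3L/4}>E$, so $k_l\ge2$. Minimality of $k_l$ gives
$$E_l>E\Big(1-\frac1{s+k_l}\Big)^l\ge E\Big(1-\frac Ls\Big)\ge\frac E2 .$$
There are at least $L/4$ such indices. Hence $1/r_{\mathsf{NTGC}}\ge LE/8$.

Consider a single-profile code of depth $\ell$. Put $k=k_\ell$ and $t=k/(s+k)\le1/4$. The budget in layer $\ell$ forces $m_1\cdots m_\ell\ge k^\ell$. Since every $m_j\le s$, it follows that $m_1\cdots m_l\ge k^l(k/s)^{\ell-l}$ for $l\le\ell$. The weighted arithmetic–geometric mean inequality gives $s+m\ge(s+k)(m/k)^t$. Therefore
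$$\prod_{j\le l}\frac{2s}{s+m_j}\le E_\ell\,\eta^{\ell-l},\qquad \eta=\frac{s+k}{2s}\Big(\frac sk\Big)^t=\frac{1}{2\,t^t(1-t)^{1-t}}\le\frac2{3^{3/4}}<\frac89 .$$
The sum in (2) is thus at most $9E$, and the ratio of the two loads is at least $L/72$. ∎
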